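# The sharp penalty threshold of ADMM for fused regression with SCAD and MCP penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the penalty parameter of the alternating direction method of multipliers (ADMM) must be for fused regression with the SCAD or MCP penalty. Let $p\ge4$ be the number of coefficients, $\rho$ the weak convexity modulus of the penalty, and $L\ge2\rho$ a bound on the squared norm of the design matrix. When the two constraints share one penalty parameter, the threshold beyond which ADMM converges for all data and starting points is of order $\rho p^2+p\sqrt{\rho L}$. If $p\to\infty$ and $L=o(\rho p^2)$, it equals $(1+o(1))\rho p^2/\pi^2$. Above our upper bounds the whole sequence converges R-linearly, with no coercivity or boundedness assumption. The lower bounds come from bounded oscillating orbits for specially chosen data. An explicit sufficient condition is also given for unequal penalty parameters.

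**Keywords:** Fused LASSO; Alternating direction method of multipliers; Penalty parameter; Nonconvex optimization

## 1. Introduction

Consider the linear model $y=X\beta+\epsilon$ with $X\in\mathbb R^{n\times p}$, where $p$ may far exceed $n$. The LASSO of Tibshirani (1996) estimates a sparse $\beta$. For ordered coefficients, the fused LASSO of Tibshirani et al. (2005) also penalizes successive differences. To reduce the bias of the $\ell_1$-norm, Xiu et al. (2019) introduced the nonconvex fused regression model

$$\min_\beta\ \tfrac12\|y-X\beta\|^2+\sum_{j=1}^p\phi_1(\beta_j)+\sum_{j=1}^{p-1}\phi_2(\beta_{j+1}-\beta_j),\tag{1}$$

and solved it by an ADMM with penalty parameters $\mu_1,\mu_2$.

Their Theorems 4.1 and 4.2 assert that this method converges to a stationary point. The statements carry no condition on $\mu_1,\mu_2$, although their introduction mentions an unspecified threshold, and their Section 5.3 leaves the choice of these parameters open. This raises a question: where is the threshold?

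We answer it for the SCAD and the MCP. With $\rho$ denoting the weak convexity modulus, the contributions are as follows.

1. The whole sequence converges R-linearly from every starting point if $\mu_1=\mu_2\ge24\rho p^2+\sqrt{2\rho}\,p\|X\|$. A similar condition covers unequal parameters.
2. If $p\to\infty$ and $\|X\|^2=o(\rho p^2)$, then $\mu_1=\mu_2\ge(1+o(1))\rho p^2/\pi^2$ is already enough.
3. For equal parameters, the first bound has the optimal worst-case order when $p\ge4$ and $\|X\|^2$ is allowed to be at least $2\rho$. The constant $1/\pi^2$ in the second bound is optimal. In particular, the theorems of Xiu et al. (2019) do not hold without a condition on the parameters.

Sections 2 and 3 contain related work and preliminaries. Section 4 presents the algorithm and the convergence theorems, and Section 5 shows that they are sharp. Section 6 concludes. The proofs are collected in the Appendix.

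## 2. Related work

The standard analyses of nonconvex ADMM, such as Li and Pong (2015), Hong et al. (2016), Wang et al. (2019) and Themelis and Patrinos (2020), control the multiplier through the gradient of a smooth block. This requires a surjectivity or range condition. For (1) the relevant matrix has $2p-1$ rows and $p$ columns, and the condition fails. Barber and Sidky (2024) assumed restricted strong convexity instead. Xie et al. (2026) proved local convergence under a second-order condition.

The closest work is Lin et al. (2026). For level-bounded composite problems satisfying a subtransversality condition, they proved that ADMM has only KKT cluster points once the fixed penalty is large enough. The Kurdyka–Łojasiewicz property then gives convergence with rates. Subtransversality holds for piecewise polyhedral subdifferentials, so we do not claim the mere existence of a threshold for level-bounded instances as new. However, their theorem gives no value for the threshold, which may depend on a bound for the starting point. Moreover, (1) with the SCAD or MCP is not level-bounded when $n<p$. To our knowledge, neither the order nor the leading constant of the threshold was known.

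Several of our tools are borrowed. The residual identity in Lemma A.3 is a weakly convex form of the monotonicity estimate of He and Yuan (2015). Lin et al. (2026) also combine the augmented Lagrangian with the residual, and control dual ascent by restoring feasibility. Lemma A.2 follows the error bound method of Luo and Tseng (1992). The averaging is of Krylov–Bogolyubov type, and Lemma A.4 uses the discrete coarea formula. The examples rest on the rotation of Douglas–Rachford iterates between subspaces (Bauschke et al., 2014).

## 3. Preliminaries

### 3.1. Notations and definitions

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1$ for the all-ones vector. Absolute values of vectors and inequalities between vectors are entrywise. For $p\ge2$, let $(D\beta)_j=\beta_{j+1}-\beta_j$ and

$$E=\begin{pmatrix}I\\ D\end{pmatrix},\qquad \lambda=4\sin^2\frac{\pi}{2p}\in\Big[\frac4{p^2},\frac{\pi^2}{p^2}\Big].$$

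Then $\|E\|^2\le5$, and $\lambda$ is the smallest nonzero eigenvalue of $D^TD$. For $x\in\mathbb R^{2p-1}$, the first $p$ entries form $x^\alpha$ and the others form $x^\gamma$.

We use the following form of the bound of Hoffman (1952).

**Lemma 3.1.** *Let $P$ be a closed polyhedron and $M$ a linear map with $P_0=P\cap\ker M\ne\emptyset$. Then there is $C$ such that $\operatorname{dist}(x,P_0)\le C\|Mx\|$ for all $x\in P$.*

### 3.2. The nonconvex penalty

**Assumption 3.2.** For $i=1,2$, we have $\phi_i(t)=\tau_i|t|-h_i(t)$ with $\tau_i>0$ and $h_i$ convex and differentiable. The derivative $h_i'$ is $\rho$-Lipschitz, is piecewise affine with finitely many pieces, and satisfies $|h_i'|\le\tau_i$. Here $\rho>0$.

The SCAD (Fan and Li, 2001) satisfies this with $\rho=1/(a-1)$, and the MCP (Zhang, 2010) with $\rho=1/a$, where $a$ is the shape parameter. For both, $\phi_1''=-\rho$ on an open interval of positive numbers, which we call the *concave interval*. The $\ell_{0.5}$ and capped $\ell_1$ penalties are not weakly convex and are not covered.

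## 4. Main results

### 4.1. The optimization algorithm

Introduce the constraints $\alpha=\beta$ and $\gamma=D\beta$. The augmented Lagrangian is

$$\begin{aligned}\mathcal L={}&\tfrac12\|y-X\beta\|^2+\sum_j\phi_1(\alpha_j)+\sum_j\phi_2(\gamma_j)\\&-w_1^T(\alpha-\beta)+\tfrac{\mu_1}2\|\alpha-\beta\|^2-w_2^T(\gamma-D\beta)+\tfrac{\mu_2}2\|\gamma-D\beta\|^2 .\end{aligned}$$

**Algorithm 1** (Xiu et al., 2019). Given $(\beta^0,w_1^0,w_2^0)$, repeat for $k=0,1,\dots$:

1. Minimize $\mathcal L(\cdot,\cdot,\beta^k,w_1^k,w_2^k)$ to obtain $(\alpha^{k+1},\gamma^{k+1})$.
2. Minimize $\mathcal L(\alpha^{k+1},\gamma^{k+1},\cdot,w_1^k,w_2^k)$ to obtain $\beta^{k+1}$.
3. Set $w_1^{k+1}=w_1^k-\mu_1(\alpha^{k+1}-\beta^{k+1})$ and $w_2^{k+1}=w_2^k-\mu_2(\gamma^{k+1}-D\beta^{k+1})$.

The minimizers are unique when $\mu_1,\mu_2>\rho$. We say that the algorithm *converges linearly* if the whole primal-dual sequence converges R-linearly to a KKT point of the constrained problem. The limit of $\beta^k$ is then a stationary point of (1). The rate may depend on the data and on the orbit.

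### 4.2. Convergence analysis

The first theorem holds in every dimension.

**Theorem 4.1.** *Suppose that Assumption 3.2 holds and*

$$\min\{\mu_1,\mu_2\}^2\ \ge\ \rho p^2\big(2\|X\|^2+24\max\{\mu_1,\mu_2\}\big).\tag{2}$$

*Then Algorithm 1 converges linearly from every starting point. In particular, this holds if $\mu_1=\mu_2\ge24\rho p^2+\sqrt{2\rho}\,p\|X\|$.*

The second theorem identifies the leading constant.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 3.2 holds, and let*

$$\eta=\max\Big\{p^{-1/12},\ \Big(\frac{\|X\|^2}{\rho p^2}\Big)^{1/6}\Big\}.$$

*If $C_0\eta\le1$ and $\mu_1=\mu_2\ge(1+C_0\eta)\rho/\lambda$, then Algorithm 1 converges linearly from every starting point.*

Neither condition involves $y$, $\tau_1$, $\tau_2$ or the starting point.

The difficulty in Theorem 4.2 is that the iterates move between active sets. If all differences and one end coefficient are held at zero, the linearized iteration has an oscillation with about half the frequency of the slowest purely fused one. Treating each active set separately would therefore lose a factor of about four. We show that the slower oscillation cannot persist, using the fact that all coefficients share the same $\tau_1$.

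The proofs have four parts:

1. Reduce linear convergence to one inequality for sums of residuals.
2. If that inequality fails, construct a shift-invariant time average and derive balance relations for it.
3. Contradict these relations under (2), using test vectors adapted to the active set.
4. Obtain the sharp constant by averaging over a short and a long time scale.

## 5. Selection of parameters

The next result shows that smaller parameters can fail. We say that an orbit *oscillates* if it is bounded and $(\alpha^k-\beta^k,\gamma^k-D\beta^k)\not\to0$. Such an orbit does not converge and has an infeasible cluster point.

**Theorem 5.1.** *Let $\phi_1,\phi_2$ be both SCAD or both MCP, with modulus $\rho$ and any $\tau_1,\tau_2>0$. Let $p\ge4$ and $\mu_1=\mu_2=\mu$.*

*(a) If $2\rho\le\mu<\rho(1+1/\lambda)$, there are $X\in\mathbb R^{2\times p}$ with $\|X\|^2=2\rho$ and $y\in\mathbb R^2$ for which the orbit started at zero oscillates.*

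*(b) If $\rho<\mu$ and $\mu^2\le\rho(L-\rho)/\lambda$, there are $X\in\mathbb R^{2\times p}$ with $\|X\|^2\le L$, $y\in\mathbb R^2$ and a starting point for which the orbit oscillates.*

Fix the SCAD or MCP and its shape parameter. Let $\mu^*(p,L)$ be the infimum of all $\mu_0\ge\rho$ such that Algorithm 1 converges whenever $\mu_1=\mu_2>\mu_0$, for all data with $\|X\|^2\le L$, all $\tau_1,\tau_2>0$ and all starting points. Since $\lambda<1$ for $p\ge4$, the three theorems give the following.

**Corollary 5.2.** *For $p\ge4$ and $L\ge2\rho$,*

$$\max\Big\{\frac{\rho p^2}{\pi^2},\ \frac{p\sqrt{\rho L}}{\sqrt2\,\pi}\Big\}\ \le\ \mu^*(p,L)\ \le\ 24\rho p^2+p\sqrt{2\rho L}.$$

*If in addition $p\to\infty$ and $L=o(\rho p^2)$, then*

$$\mu^*(p,L)=(1+o(1))\,\frac{\rho p^2}{\pi^2}.$$

For fixed $\rho$, the last case includes $L=p$, a class that contains every design with unit-norm columns.

**Remark 5.3.** Xiu et al. (2019) express Step 1 by shrinkage at level $\tau_i/\mu_i$. For the SCAD and MCP with unchanged shape parameter, this differs from exact minimization unless $\mu_i=1$. Read literally with $\mu_1=\mu_2=\mu$, it is Algorithm 1 with unit penalty applied to $(X/\sqrt\mu,\,y/\sqrt\mu,\,\tau_i/\mu)$. By Theorem 5.1(a), for the SCAD with $a=3.7$ and $p\ge5$, this version oscillates from zero for suitable data, whatever $\mu$ is.

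**Remark 5.4.** No threshold exists for the capped $\ell_1$ penalty $\phi_i(t)=\min\{|t|,a\}$. Take $p=2$, $X=I$, $y=(a+\frac12)\mathbf 1$ and any $\mu_1=\mu_2=\mu>1/a$. Put $c=1/\mu$, $\theta=c/(2c+6)$ and $\xi_k=(-1)^k(1,-1)^T$. For positive arguments, Step 1 applies soft thresholding at level $c$ below $a+c/2$, and the identity above it. Substitution shows that

$$\beta^k=a\mathbf 1-\theta\xi_k,\qquad \alpha^{k+1}=a\mathbf 1+(\tfrac c2+c\theta)\xi_k,\qquad\gamma^{k+1}=0,$$
$$cw_1^k=\tfrac c2\mathbf 1+(\tfrac c2-2\theta)\xi_k,\qquad cw_2^k=\tfrac12D\beta^k$$

is an orbit of period two.

## 6. Conclusion and future work

For the SCAD and MCP with a common penalty parameter, we have found the order of the worst-case convergence threshold of ADMM for (1). We have also found its leading constant when $p\to\infty$ and $L=o(\rho p^2)$.

Three questions remain. The leading constant is unknown when $L$ is of order $\rho p^2$ or larger. Condition (2) need not be sharp for very different $\mu_1,\mu_2$. Finally, our examples use special data, so typical designs may allow much smaller parameters.

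## Appendix. Proofs

### A.1. Reduction to a residual inequality

Put

$$\mu=\min\{\mu_1,\mu_2\}>\rho,\quad \kappa=\frac{\max\{\mu_1,\mu_2\}}{\mu},\quad \varepsilon=\frac\rho\mu,\quad H=\frac{X^TX}\mu,\quad \ell=\|H\|.$$

Let $W=\operatorname{diag}(\sqrt{\mu_1/\mu}\,I,\sqrt{\mu_2/\mu}\,I)$ and $B=WE$. For $k\ge1$ define

$$\beta_k=\beta^k,\quad z_k=W(\alpha^{k+1},\gamma^{k+1}),\quad w_k=\mu^{-1}W^{-1}(w_1^k,w_2^k),\quad d_k=z_k-B\beta_k.$$

From here on, subscripts on $w$ are iteration counters. In these variables,

$$\mathcal L/\mu=f(\beta)+g(z)-\langle w,z-B\beta\rangle+\tfrac12\|z-B\beta\|^2,$$

where $f=\|y-X\beta\|^2/(2\mu)$ and $g(z)=\sum_ic_i|z_i|-h(z)$. The function $h$ is convex and separable, $\nabla h$ is $\varepsilon$-Lipschitz, and $|\partial_ih|\le c_i$. Let $e_k$ be the value of $\mathcal L/\mu$ at $(z_k,\beta_k,w_k)$.

The optimality conditions of Steps 1 and 2 read

$$\nabla f(\beta_k)+B^Tw_k=0,\qquad v_k:=w_k-d_k=\sigma_k-\nu_k,\tag{3}$$

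where $\nu_k=\nabla h(z_k)$ and $\sigma_{k,i}\in c_i\,\partial|z_{k,i}|$.

On sequences, let $S$ be the shift $(Sx)_k=x_{k+1}$, and put $\Delta=S-I$ and $\delta_m=S^m-I$. Define $u=\Delta\beta$ and $r=\Delta w=BS\beta-z$. Then

$$d=Bu-r,\qquad Hu+B^Tr=0.\tag{4}$$

The matrix $J=B(H+B^TB)^{-1}B^T$ is symmetric with $0\preceq J\preceq I$, and (4) gives

$$Bu=Jd,\quad r=-(I-J)d,\quad \Delta z=Bu+\Delta d,\quad\Delta v=r-\Delta d.\tag{5}$$

**Lemma A.1.** *The following hold.*

*(i) Both $\|\Delta z_k\|$ and $\|d_{k+1}\|$ are at most $\|d_k\|/(1-\varepsilon)$.*

*(ii) $e_{k+1}-e_k\le\|r_k\|^2-\frac12\|Bu_k\|^2-\frac{1-\varepsilon}2\|\Delta z_k\|^2$.*

*(iii) The sequences $w_k$ and $d_k$ are bounded, and $e_k$ is bounded below.*

*Proof.* (i) By (5), $\Delta z+\Delta v=(2J-I)d$ and $\Delta z-\Delta v=2Sd-d$. Weak convexity gives $\langle\Delta z,\Delta v\rangle\ge-\varepsilon\|\Delta z\|^2$. Hence $(1-\varepsilon)\|\Delta z\|\le\|d\|$, and

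$$\|2Sd-d\|^2\le\|d\|^2+4\varepsilon\|\Delta z\|^2\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\|d\|^2 .$$

The bound on $d_{k+1}$ follows from the triangle inequality.

(ii) The $\beta$-step lowers $\mathcal L/\mu$ by at least $\frac12\|Bu_k\|^2$. The multiplier step raises it by $\|r_k\|^2$. The next $z$-step minimizes a $(1-\varepsilon)$-strongly convex function.

(iii) We have $w_{k+1}=Jw_k+(I-J)v_k$ and $|v_{k,i}|\le2c_i$. In each eigendirection of $J$ this is a convex combination, so $w_k$ and $d_k=w_k-v_k$ are bounded. Finally, $f\ge0$ and $g\ge g(0)$. ∎

**Lemma A.2.** *The algorithm converges linearly if there is $C$ such that, for all $1\le k<k'$,*

$$\sum_{j=k}^{k'-1}\|d_j\|^2\le C\big(\|d_k\|^2+\|d_{k'}\|^2+(e_k-e_{k'})_+\big).\tag{6}$$

*Proof.* By Lemma A.1(iii), $\sum\|d_k\|^2<\infty$. By Lemma A.1(ii), $e_k+\sum_{j\ge k}\|r_j\|^2$ is nonincreasing. Thus $e_k$ has a finite limit $e_\infty$.

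The graph of the subdifferential of each summand of $g$ is a finite union of closed segments and rays. Accordingly, the triples $(\beta,w,z)$ satisfying (3), with $d=z-B\beta$, form a finite union of closed polyhedra. On each polyhedron the trapezoidal rule is exact for $f$ and $g$. For two triples in the same polyhedron, the second having $d'=0$, this gives

$$e-e'=\tfrac12\langle w'-w+z'-z+d,\ d\rangle.\tag{7}$$

Let $P$ be a polyhedron visited infinitely often. Its image under the linear map $d$ is closed and $d_k\to0$, so $P_0=P\cap\{d=0\}$ is nonempty. By (7), $e$ is constant on $P_0$. By (7) and Lemma 3.1, $e_k$ differs from this constant by $O(\|d_k\|^2)$ at the visits to $P$. The constant must therefore be $e_\infty$.

Hence $|e_k-e_\infty|=O(\|d_k\|^2)$ for large $k$. Letting $k'\to\infty$ in (6) gives $\sum_{j\ge k}\|d_j\|^2\le C'\|d_k\|^2$ for large $k$, so these tails decay geometrically. All increments of the iterates are $O(\|d_k\|)$, and the sequence converges R-linearly. Its limit satisfies (3) with $d=0$, which is the KKT system. ∎

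### A.2. Time averages

Suppose that (6) fails. Then for every $j\ge1$ there are $k_j<k_j'$ with

$$Z_j:=\sum_{k=k_j}^{k_j'-1}\|d_k\|^2>j\big(\|d_{k_j}\|^2+\|d_{k'_j}\|^2+(e_{k_j}-e_{k'_j})_+\big).$$

For a real sequence with $|\theta_k|\le\text{const}\cdot\|d_k\|^2$, let $\mathbb M[\theta]$ be a fixed Banach limit of $Z_j^{-1}\sum_{k=k_j}^{k_j'-1}\theta_k$. This functional is linear and positive, and $\mathbb M[\|d\|^2]=1$. It is shift-invariant, because shifting changes the sum by $\theta_{k_j'}-\theta_{k_j}=o(Z_j)$.

Call a vector sequence *controlled* if $\|x_k\|\le\text{const}\cdot\|d_k\|$. By (5) and Lemma A.1(i), the sequences $u,r,\Delta z,\Delta\sigma,\Delta\nu$ are controlled, and so are shifts of controlled sequences. For controlled sequences put

$$\langle x,x'\rangle_*=\mathbb M[\langle x,x'\rangle],\qquad\|x\|_*^2=\langle x,x\rangle_*.$$

Then $S$ is an isometry for this seminorm. For symmetric $M$, averaging $\Delta\langle x,Mx\rangle$ gives

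$$\langle x,M\Delta x\rangle_*=-\tfrac12\langle\Delta x,M\Delta x\rangle_*.\tag{8}$$

**Lemma A.3.** *Let $\varepsilon\le\frac12$ and $\zeta=\|\Delta z\|_*$. Then $\|r\|_*>0$ and*

$$\|Bu\|_*\le\zeta,\qquad(1-\varepsilon)\zeta\le\|r\|_*,\qquad\tfrac12\|\Delta d\|_*^2+\langle u,Hu\rangle_*\le\varepsilon\zeta^2.\tag{9}$$

*For all $m\ge1$ and $0\le j,l,l'\le m$,*

$$\langle\delta_mz,\delta_m\sigma\rangle_*\le\varepsilon m^2\zeta^2,\qquad\mathbb M\big[\langle|S^jz|,|S^l\sigma-S^{l'}\sigma|\rangle\big]\le2\varepsilon m^2\zeta^2.\tag{10}$$

*Proof.* Put $t=B\beta-w$, so that $\Delta t=d$, and write $\delta=\delta_m$. By (3),

$$\langle\delta z,\delta v\rangle=-\langle\delta\beta,H\delta\beta\rangle-\langle\delta t,\Delta\delta t\rangle-\|\delta d\|^2.$$

Apply (8) to $\delta t$, and use $\delta\sigma=\delta v+\delta\nu$. This yields

$$\tfrac12\|\delta d\|_*^2+\langle\delta\beta,H\delta\beta\rangle_*+\langle\delta z,\delta\sigma\rangle_*\le\varepsilon\|\delta z\|_*^2\le\varepsilon m^2\zeta^2.$$

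All three terms on the left are nonnegative. This proves the last inequality of (9) and the first of (10).

In each coordinate, and for any two times $j,l$, we have $z_j(\sigma_j-\sigma_l)\ge0$. Hence

$$|z_j||\sigma_j-\sigma_l|\le(z_j-z_l)(\sigma_j-\sigma_l).$$

The triangle inequality now gives the second part of (10).

By (5) and (8), $\zeta^2=\|Bu\|_*^2+\langle\Delta d,(I-J)\Delta d\rangle_*$. Thus $(1-2\varepsilon)\zeta^2\le\|Bu\|_*^2\le\zeta^2$. Sum Lemma A.1(ii) from $k_j$ to $k'_j-1$ and pass to the limit:

$$\|r\|_*^2\ge\tfrac12\|Bu\|_*^2+\tfrac{1-\varepsilon}2\zeta^2\ge(1-\tfrac32\varepsilon)\zeta^2\ge(1-\varepsilon)^2\zeta^2.$$

Finally, $1=\|d\|_*\le\zeta+\|r\|_*\le3\|r\|_*$. ∎

From now on, $\mathbb M$ is rescaled so that $\|r\|_*=1$. Then $\zeta\le1/(1-\varepsilon)\le2$ and $\|d\|_*\le3$.

### A.3. Test vectors and proof of Theorem 4.1

**Lemma A.4.** *Let $x=E\beta-z$ with $\beta\in\mathbb R^p$ and $z\in\mathbb R^{2p-1}$.*

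*(a) There is $\psi$ with $|E\psi-x|\le|z|$, $\|\psi\|\le\sqrt2\,p\|x\|$ and $\|E\psi\|\le\sqrt3\,p\|x\|$.*

*(b) Let $0\le b\in\mathbb R^p$ and $K=\#\{i\le p:|z_i|>b_i\}$. There is $\psi$ with $|E\psi-x|\le|z|+|Eb|$ and*

$$\|E\psi\|\le(\lambda^{-1/2}+1)\|x\|+(\sqrt K+\sqrt2)\|x\|_1.$$

*Proof.* Suppose first that $|E\psi^0-x|\le\omega$ for some $\psi^0$ and $\omega$. Let $\psi$ minimize $\|\psi\|_1$ subject to $|E\psi-x|\le\omega$ and $|\psi|\le|\psi^0|$. We claim that

$$\|\psi\|_\infty\le\|x\|_1,\qquad\|D\psi\|\le\sqrt2\,\|x\|_1.\tag{11}$$

For $t\neq0$, consider the maximal index intervals on which $\psi_j>t$ if $t>0$, or $\psi_j<t$ if $t<0$. Let $N(t)$ be their number.

Move $\psi$ slightly toward zero on one such interval. The affected rows of $E$ are the coordinates in the interval and the differences leaving it. In each affected row, $(E\psi)_i$ moves toward zero. If all these rows had $|(E\psi)_i|>|x_i|$, the constraints would be preserved, contradicting minimality. So some affected row has $|(E\psi)_i|\le|x_i|$.

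Row $i$ is affected only for $t$ in an interval of length $|(E\psi)_i|$, and by at most one index interval for each $t$. Hence $\int N(t)\,dt\le\|x\|_1$. Both $\|\psi\|_\infty$ and $\|D\psi\|_\infty$ are at most $\int N$, and $\|D\psi\|_1\le2\int N$. This proves (11).

(a) Take $\psi^0=\beta$ and $\omega=|z|$. Use (11), $\|x\|_1^2\le(2p-1)\|x\|^2$, and $(p+2)(2p-1)\le3p^2$.

(b) Let $\psi^1$ have mean zero and satisfy $D\psi^1=x^\gamma$. Then $\|\psi^1\|\le\lambda^{-1/2}\|x\|$. Let $\psi^0$ be the entrywise median of $\beta-b$, $\psi^1$ and $\beta+b$, and put $\omega=|z|+|Eb|$.

The first $p$ constraints in $|E\psi^0-x|\le\omega$ hold because $|\psi^0-\beta|\le b$. Each of the three vectors satisfies the difference constraints. So does their median, since the median is monotone and commutes with adding a constant.

Moreover, $|\psi^0_i|\le\max\{|\psi_i^1|,(|\beta_i|-b_i)_+\}$. This is at most $|\psi^1_i|+|x_i|$ whenever $|z_i|\le b_i$. Apply (11) to the other $K$ entries of $\psi$ and to $D\psi$. ∎

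*Proof of Theorem 4.1.* Condition (2) reads $2\ell\varepsilon p^2+24\theta\le1$, where $\theta=\kappa\varepsilon p^2$. In particular $\varepsilon\le\frac12$. Suppose that (6) fails.

Apply Lemma A.4(a) to $W^{-1}r_k=E\beta_{k+1}-W^{-1}z_k$. The resulting $\psi$ satisfies $(B\psi)_i=r_{k,i}$ whenever $z_{k,i}=0$. Let $r_k^\circ$ be $r_k$ with those entries set to zero. By (4),

$$\|r_k\|^2=-\langle Hu_k,\psi\rangle+\langle r_k^\circ,r_k-B\psi\rangle.$$

Since $I\preceq W\preceq\sqrt\kappa\,I$, it follows that

$$\|r_k\|\le\sqrt2\,p\|Hu_k\|+(1+\sqrt{3\kappa}\,p)\|r^\circ_k\|.\tag{12}$$

Let $k\ge2$ and $z_{k,i}\ne0$. Then $\sigma_{k,i}$ is an endpoint of $[-c_i,c_i]$, so $0$ lies between $\Delta\sigma_{k-1,i}$ and $\Delta\sigma_{k,i}$. Hence $r_{k,i}$ lies between the $i$th entries of

$$r_k-\Delta\sigma_k=\Delta d_k-\Delta\nu_k\qquad\text{and}\qquad r_k-\Delta\sigma_{k-1}=J\Delta d_{k-1}-\Delta\nu_{k-1}.$$

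Therefore $\|r^\circ\|_*\le\sqrt2(\|\Delta d\|_*+\varepsilon\zeta)$.

Note that $\|Hu\|_*^2\le\ell\langle u,Hu\rangle_*$ and $\sqrt2(1+\sqrt{3\kappa}\,p)\le\sqrt{10\kappa}\,p$. Then (12), (9) and the Cauchy–Schwarz inequality give

$$(1-\varepsilon)\zeta\le1\le\zeta\Big(p\sqrt{(2\ell+20\kappa)\varepsilon}+\sqrt{10\kappa}\,p\varepsilon\Big).$$

In particular $\zeta>0$. Since $\varepsilon+\sqrt{10\kappa}\,p\varepsilon\le2\theta$, we obtain

$$1-2\theta\le\sqrt{2\ell\varepsilon p^2+20\theta}\le\sqrt{1-4\theta},$$

which is impossible for $0<\theta\le1/24$. So (6) holds, and Lemma A.2 applies. ∎

### A.4. Proof of Theorem 4.2

Now $B=E$, and $c_i=c:=\tau_1/\mu$ for all $i\le p$. We take $C_0\ge10$. Below, $C$ denotes absolute constants that do not depend on $C_0$. The hypotheses give

$$\eta\le\tfrac1{10},\qquad p\ge\eta^{-12},\qquad\varepsilon\le\lambda\le10/p^2,\qquad\ell\le10\eta^6.$$

Suppose that (6) fails. By (5) and (9),

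$$\|\Delta d\|_*\le\frac Cp,\qquad\|\Delta\nu\|_*\le\frac C{p^2},\qquad\|Hu\|_*\le\frac{C\eta^3}p,\qquad\|\Delta\sigma\|_*\le C.$$

Let $A_m=(I+S+\dots+S^{m-1})/m$, so that $A_m\Delta=\delta_m/m$. Put

$$T_0=\lceil\eta p\rceil,\qquad T=\lceil\eta^{-3}p\rceil,\qquad\Lambda=\eta^{-2},\qquad F=A_{T_0}^2,\qquad A=A_{2T}.$$

Then $2T_0\le T$. For $m\le2T$, the right sides in (10) are at most $C\eta^{-6}$.

**Step 1: a basic inequality.** Let $G$ be a convex combination of shifts. Put $q=G\Delta\sigma$, and note that $Gr=E(GS\beta)-Gz$. Suppose that $\psi$ is controlled and $|E\psi-Gr|\le\omega$. Write

$$\|Gr\|^2=\langle Gr-q,Gr\rangle+\langle q,Gr-E\psi\rangle+\langle q,E\psi\rangle.$$

By (5), $Gr-q=G(\Delta d-\Delta\nu)$ and $\Delta\sigma=Sr-J\Delta d+\Delta\nu$. By (4), $\langle GSr,E\psi\rangle=-\langle HGSu,\psi\rangle$. Hence

$$\|Gr\|_*^2\le\frac Cp\|Gr\|_*+\mathbb M[\langle|q|,\omega\rangle]+\Big(\|GJ\Delta d\|_*+\frac{C\eta^3}p\Big)\|E\psi\|_*.\tag{13}$$

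In both applications below, the bounds on $\langle|q|,\omega\rangle$ come from pointwise bounds by a constant times $\|d_k\|^2$, so its average is defined.

**Step 2: the long average of the residual is small.** Take $G=A$ and $\omega=|Az|$, with $\psi$ given by Lemma A.4(a) at each time. Here $q=\delta_{2T}\sigma/(2T)$, so (10) gives

$$\mathbb M[\langle|q|,\omega\rangle]\le C\eta^{-6}/T\le C\eta^9.$$

Also $\|AJ\Delta d\|_*\le C/T$ and $\|E\psi\|_*\le\sqrt3\,p\|Ar\|_*$. Thus (13) yields $\|Ar\|_*^2\le C\eta^3\|Ar\|_*+C\eta^9$, and so

$$\|Ar\|_*\le C\eta^3.\tag{14}$$

**Step 3: a Poincaré inequality for the short average.** Write $\alpha=z^\alpha$ and define

$$\bar\alpha=A\alpha,\qquad\hat\alpha=A|\alpha|,\qquad\vartheta=\frac1p\sum_{i\le p}(\hat\alpha_i-|\bar\alpha_i|)\ge0,\qquad b=\Lambda|\bar\alpha|+\Lambda^2\vartheta\mathbf 1.$$

The quantity $\vartheta$ measures sign changes within the long window. For $i\le p$,

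$$c(\hat\alpha_i-|\bar\alpha_i|)\le A(z_i\sigma_i)-(Az_i)(A\sigma_i).$$

The right side is half the average of $(S^jz_i-S^lz_i)(S^j\sigma_i-S^l\sigma_i)$ over $0\le j,l<2T$. Hence (10) gives

$$\mathbb M[cp\vartheta]\le C\eta^{-6}.\tag{15}$$

For $0\le j<T$, take $G=S^jF$. At each time $k$, apply Lemma A.4(b) to $(Gr)_k$ with the vector $b_k$. Denote the resulting test vector by $\psi^j_k$ and the count by $K^j_k$. Here $\omega=|Gz|+|Eb|$.

We first bound the middle term of (13). From $r=ES\beta-z$ we get $E\alpha=z+r-Er^\alpha$. Together with $|D|\bar\alpha||\le|D\bar\alpha|$, this gives

$$|Eb|\le\Lambda|Az|+\Lambda|Ar-E(Ar)^\alpha|+\Lambda^2\vartheta(\mathbf 1,0).$$

The vector $q=S^jA_{T_0}\delta_{T_0}\sigma/T_0$ is an average of terms $(S^l\sigma-S^{l'}\sigma)/T_0$ with $l,l'\le2T$. Each of its first $p$ entries is at most $2c/T_0$ in absolute value; this uses the common value of $\tau_1$. By (10), (14) and (15),

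$$\mathbb M[\langle|q|,\omega\rangle]\le C\Big(\frac{\Lambda^2\eta^{-6}}{T_0}+\Lambda\eta^3\Big)\le C\eta.\tag{16}$$

We next bound the counts. By Markov's inequality, at most $p/\Lambda$ indices have $\hat\alpha_i-|\bar\alpha_i|>\Lambda\vartheta$. All other indices have $b_i\ge\Lambda\hat\alpha_i$. Since $\sum_{j<T}|S^jF\alpha_i|\le2T\hat\alpha_i$, each of the latter is counted for at most $2T/\Lambda$ values of $j$. Therefore

$$\frac1T\sum_{j<T}K_k^j\le\frac{3p}\Lambda\qquad\text{for every }k.$$

By Lemma A.1(i) and $\varepsilon T\le C$, we have $\|(S^jFr)_k\|_1^2\le Cp\|d_k\|^2$ for all $j<T$. Since $\|Gr\|_*\le1$, Lemma A.4(b) and Jensen's inequality give

$$\frac1T\sum_{j<T}\|E\psi^j\|_*\le\lambda^{-1/2}+C\sqrt p+\frac{Cp}{\sqrt\Lambda}\le\lambda^{-1/2}+C\eta p.$$

Average (13) over $j$, using (16), shift invariance and $\|FJ\Delta d\|_*\le C/p$. We obtain

$$\|Fr\|_*^2\le\lambda^{-1/2}\|FJ\Delta d\|_*+C\eta.$$

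Moreover, $\|Fr-r\|_*\le2T_0\|\Delta r\|_*\le C\eta$. Thus

$$1\le\lambda^{-1/2}\|FJ\Delta d\|_*+C\eta.\tag{17}$$

**Step 4: the primal variable carries at most about half of the dissipation.** Put $x=Fd$. By (5),

$$F\Delta z=Jx+\Delta x,\qquad F\Delta^2v=-(I-J)\Delta x-\Delta^2x.$$

Averaging $\Delta\langle\Delta x,Jx\rangle$ and using (8) gives

$$-\langle\Delta^2x,Jx\rangle_*=\langle\Delta x,J\Delta x\rangle_*-\tfrac12\langle\Delta^2x,J\Delta^2x\rangle_*.$$

With two more applications of (8),

$$\begin{aligned}\langle F\Delta^2v,F\Delta z\rangle_*={}&\langle\Delta x,(2J-I)\Delta x\rangle_*+\tfrac12\langle\Delta x,J(I-J)\Delta x\rangle_*\\&+\tfrac12\langle\Delta^2x,(I-J)\Delta^2x\rangle_*\\ \ge{}&2\|FJ\Delta d\|_*^2-\|\Delta d\|_*^2.\end{aligned}$$

To bound the left side, recall that $v=\sigma-\nu$. By (10) with $m=2T_0$,

$$|\langle F\Delta^2\sigma,F\Delta z\rangle_*|=T_0^{-3}\,|\langle\delta_{T_0}^2\sigma,A_{T_0}\delta_{T_0}z\rangle_*|\le C\varepsilon/T_0.$$

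Also $\|F\Delta^2\nu\|_*\le2\varepsilon\zeta/T_0$. Using (9), we conclude that

$$\|FJ\Delta d\|_*^2\le\varepsilon\zeta^2+C\varepsilon/T_0\le\varepsilon(1+C\eta).\tag{18}$$

Finally, (17), (18) and $C_0\eta\le1$ imply

$$1\le\sqrt{\varepsilon/\lambda}+C\eta\le(1+C_0\eta)^{-1/2}+C\eta\le1-\tfrac14C_0\eta+C\eta.$$

This is false when $C_0>4C$. Hence (6) holds, and Lemma A.2 completes the proof. ∎

### A.5. Proof of Theorem 5.1

Again $B=E$. Let $\xi_0=\mathbf 1/\sqrt p$, and let $\xi_1$ be a unit eigenvector of $D^TD$ for $\lambda$. Recall that $\lambda<1$.

**(a)** Here $\lambda/(1+\lambda)<\varepsilon\le\frac12$. Put

$$\ell_0=2\varepsilon,\qquad\ell_1=\varepsilon(1+\lambda)-\lambda\in(0,\varepsilon).$$

Let $X$ have rows $\sqrt{\mu\ell_0}\,\xi_0^T$ and $\sqrt{\mu\ell_1}\,\xi_1^T$, so that $\|X\|^2=2\rho$. Choose $y$ with $X^Ty/\mu=b\mathbf 1+\theta\xi_1$, where the scalars $b,\theta$ are fixed below.

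Put $s_k=E\beta_k+w_k$ and $\bar t=E(H+E^TE)^{-1}X^Ty/\mu$. Then $z_k=\operatorname{prox}_g(s_k)$. By (3) and (5), we have $\Delta s=(2J-I)d$ and $(2J-I)E\beta_k=Js_k-\bar t$. The orbit started at zero therefore satisfies

$$s_1=2\bar t,\qquad s_{k+1}=(I-J)s_k+(2J-I)\operatorname{prox}_g(s_k)+\bar t.\tag{19}$$

First let $\theta=0$. Then $s_k=\bar s_k(\mathbf 1,0)$, where

$$\bar s_1=\frac{2b}{1+\ell_0},\qquad\bar s_{k+1}=\frac{\ell_0\bar s_k+(1-\ell_0)\mathcal P(\bar s_k)+b}{1+\ell_0}.$$

Here $\mathcal P$ is the proximal map of $\phi_1/\mu$. It is piecewise affine with slopes in $\{0,1,1/(1-\varepsilon)\}$. Since $\varepsilon<\ell_0\le1$, the recursion is a nondecreasing contraction.

At its fixed point, the value $\beta^*$ of $\mathcal P$ satisfies $b\in\ell_0\beta^*+\partial\phi_1(\beta^*)/\mu$. For $b$ in a nonempty open interval, $\beta^*$ lies in the concave interval. Each $\bar s_k$ is strictly increasing in $b$, so we may choose such a $b$ for which no $\bar s_k$ is a breakpoint of $\mathcal P$. The $\bar s_k$ then stay a positive distance from the breakpoints. The slope $m_k=\mathcal P'(\bar s_k)$ equals $1/(1-\varepsilon)$ for all large $k$.

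Now let $\theta\ne0$. Consider the plane $\Pi$ with orthonormal basis $(\xi_1,0)$ and $(0,D\xi_1/\sqrt\lambda)$. It is invariant under $J$, and on it

$$J=\frac1{1+\lambda+\ell_1}\begin{pmatrix}1&\sqrt\lambda\\ \sqrt\lambda&\lambda\end{pmatrix}.$$

As long as $s_k$ stays in the same affine pieces as the unperturbed orbit, (19) gives $s_k=\bar s_k(\mathbf 1,0)+\theta x_k$ with $x_k\in\Pi$ and

$$x_{k+1}-x^*=\Gamma(m_k)(x_k-x^*),\qquad\Gamma(m)=I-J+(2J-I)\operatorname{diag}(m,0),$$

where $x^*=(0,D\xi_1/\lambda)$. The first component of $x_1$ is nonzero, so $x_1\ne x^*$. A direct calculation gives

$$\det\Gamma(m)=\frac{m+(1-m)\ell_1}{1+\lambda+\ell_1},$$

which is positive for $m=0$ and $m=1$. For $m=1/(1-\varepsilon)$,

$$\det\Gamma=1,\qquad\operatorname{tr}\Gamma=2-\frac{\lambda}{(1-\varepsilon)(1+\varepsilon+\varepsilon\lambda)}\in(-2,2).$$

This last matrix is similar to a nontrivial rotation. Thus $x_k$ is bounded and $\Delta x_k\not\to0$.

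By boundedness, for small $\theta\neq0$ the orbit stays in the prescribed affine pieces for all $k$. Since $\Delta s=(2J-I)d$, the $\Pi$-component of $d_k$ does not tend to zero. As $\ell_1>0$, the matrix $I-J$ is invertible on $\Pi$, so $r_k\not\to0$. The orbit is bounded because $s_k$ and $w_k$ are.

**(b)** The hypothesis gives $\varepsilon(L/\mu-\varepsilon)\ge\lambda$. We can therefore fix $Q\in(0,L/\mu-\varepsilon)$ with $\varepsilon Q>\lambda(1-\varepsilon^2)$.

We will take $X$ with row space $\operatorname{span}\{\xi_0,\xi_1\}$. Then, for any $\beta^*$ in the concave interval, $y$ can be chosen so that

$$\alpha=\beta=\beta^*\mathbf 1,\qquad\gamma=0,\qquad w^\alpha=\phi_1'(\beta^*)\mathbf 1/\mu,\qquad w^\gamma=0$$

is a KKT point. In a neighborhood of it, the deviations from this point satisfy exactly

$$(1-\varepsilon)z^\alpha=\beta+w^\alpha,\qquad z^\gamma=0,\qquad\Delta w=ES\beta-z,\qquad H\beta+E^Tw=0.$$

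We seek a solution proportional to $\chi^k$, where $\chi=(1+it)/(1-it)$ and $t>0$ is small. Its amplitudes must satisfy $\hat w^\alpha=m\hat\beta$ and $\hat w^\gamma=(\frac12-\frac i{2t})D\hat\beta$, where

$$m=\frac{(1-\varepsilon)\chi-1}{(1-\varepsilon)\chi+\varepsilon}=-\varepsilon+2i(1-\varepsilon^2)t+O(t^2).$$

Write $m=m'+im''$ and $m+\lambda(\frac12-\frac i{2t})=o'-io''$. Then $m'',o''>0$ for small $t$. In the basis $\xi_0,\xi_1$, set

$$H=\begin{pmatrix}P&R\\R&Q\end{pmatrix},\qquad P=-m'+\frac{m''}{o''}(Q+o'),\qquad R^2=\frac{m''}{o''}\big((Q+o')^2+(o'')^2\big).$$

Then $(P+m)(Q+o'-io'')=R^2$. Hence $H\hat\beta+E^T\hat w=0$ has a solution $\hat\beta\ne0$ in the complex span of $\xi_0,\xi_1$. Its $\xi_1$-component is nonzero, since $P+m\ne0$.

As $t\to0$, we have $P\to\varepsilon$ and $R^2\to\lambda(1-\varepsilon^2)$. For small $t$, the displayed matrix is therefore positive definite with trace below $L/\mu$. So $H=X^TX/\mu$ for a two-row matrix $X$ with the required row space and $\|X\|^2\le L$.

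Adding a small multiple of the real part of this solution to the KKT point gives a bounded orbit of Algorithm 1. Along it $\gamma^k=0$, while $D\beta^k\not\to0$ because $D\hat\beta\ne0$ and $\chi$ is not real. ∎

## References

Barber, R.F., Sidky, E.Y., 2024. Convergence for nonconvex ADMM, with applications to CT imaging. J. Mach. Learn. Res. 25. arXiv:2006.07278.

Bauschke, H.H., Bello Cruz, J.Y., Nghia, T.T.A., Phan, H.M., Wang, X., 2014. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. J. Approx. Theory 185, 63–79.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

He, B., Yuan, X., 2015. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. Numer. Math. 130, 567–577.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. 49, 263–265.

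Hong, M., Luo, Z.Q., Razaviyayn, M., 2016. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. SIAM J. Optim. 26, 337–364.

Li, G., Pong, T.K., 2015. Global convergence of splitting methods for nonconvex composite optimization. SIAM J. Optim. 25, 2434–2460.

Lin, H., Yang, J., Chen, S., Ma, S., 2026. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

Luo, Z.Q., Tseng, P., 1992. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. 2, 43–54.

Themelis, A., Patrinos, P., 2020. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. SIAM J. Optim. 30, 149–181.

Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. J. R. Stat. Soc. Ser. B 58, 267–288.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., Knight, K., 2005. Sparsity and smoothness via the fused lasso. J. R. Stat. Soc. Ser. B 67, 91–108.

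Wang, Y., Yin, W., Zeng, J., 2019. Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. 78, 29–63.

Xie, X., Yang, L., Li, Q., 2026. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751.

Xiu, X., Liu, W., Li, L., Kong, L., 2019. Alternating direction method of multipliers for nonconvex fused regression problems. Comput. Statist. Data Anal. 136, 59–71.

Zhang, C.H., 2010. Nearly unbiased variable selection under minimax concave penalty. Ann. Statist. 38, 894–942.
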